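\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ex}{\mathsf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Computational Threshold for Recovering the Data\\
from Random Inner-Product Kernel Matrices\\ with Polynomial Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $n$ independent uniform points on the unit sphere in $\R^d$ from a binary matrix obtained by applying a kernel, possibly with noise, to their inner products. Suppose that the Gegenbauer coefficients $\mu_k$ of the standardized kernel start at degree $\ell$. The equivalence principle of Lu and Yau then places the first trace of the geometry in the limiting spectrum at $n\asymp d^\ell$. We show that the points can be recovered much earlier, and we locate the transition exactly. For $\ell\ge3$ and $\mu_\ell\mu_{\ell+1}\ne0$, it occurs at
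\[
n_*\sim\frac{d^{(\ell+1)/2}}{\mu_\ell^2\,|\mu_{\ell+1}|\sqrt{(\ell+1)!}}.
\]
If $n\ge(1+\delta)n_*$, a polynomial-time algorithm recovers the points, up to an orthogonal transformation, with vanishing average error. If $n\le(1-\delta)n_*$, no polynomial of degree $d^{c}$ in the matrix entries estimates an inner product asymptotically better than the constant zero.

The lower bound holds even for noiseless kernels. It follows from an equivalence principle for polynomials: below $n_*$, the Wick-ordered monomials in the entries are asymptotically orthonormal, as they are for a matrix with independent entries.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $x_1,\dots,x_n$ be independent and uniform on $\mathcal S^{d-1}$, and put $X_{ij}=\sqrt d\,x_i\tran x_j$. Given a measurable kernel $W=W_d:\R\to[0,1]$, we observe only the symmetric binary matrix
\begin{equation}\label{eq:model}
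G_{ij}=\mathbf 1\{U_{ij}<W(X_{ij})\}\quad(i<j),\qquad G_{ii}=0,
\end{equation}
where the $U_{ij}$ are independent and uniform on $(0,1)$. If $W$ takes only the values $0$ and $1$, this is the noiseless kernel matrix $W(X_{ij})$. In general it is the adjacency matrix of a latent space graph. We ask how large $n$ must be for the points to be recoverable efficiently from $G$.

The question is motivated by the equivalence principle of Lu and Yau \cite{LY}. When $n\asymp d^k$, a kernel matrix has the limiting spectrum of a Wishart matrix plus an independent GOE matrix. The Wishart term comes from degree $k$ of the kernel, and the GOE term from all higher degrees. Thus, if the expansion of the centered kernel starts at degree $\ell$, the equivalent model is pure noise in every regime $k<\ell$. Yet this noise is generated by only $nd\ll n^2$ latent coordinates. The principle does not say whether an algorithm must also treat it as noise.

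We answer this question for kernels with $\ell\ge3$ whose next coefficient is also nonzero. There is an explicit threshold $n_*\asymp d^{(\ell+1)/2}$, polynomially smaller than the spectral scale $d^\ell$. Just above $n_*$, the points can be recovered almost perfectly in polynomial time. Just below it, polynomials of degree up to $d^c$ learn asymptotically nothing about a pair of points beyond the entry observed for that pair. The lower bound concerns low-degree polynomials, the usual proxy for efficient estimators \cite{SW22}. We do not claim it for all polynomial-time algorithms.

Section~\ref{sec:results} states the results and explains the value of $n_*$. Section~\ref{sec:related} discusses related work. We prove the lower bound in Section~\ref{sec:lower} and analyze the algorithm in Section~\ref{sec:upper}. Section~\ref{sec:summary} lists the cases that remain open. The appendices prove the kernel, cumulant and combinatorial estimates.

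\subsection{Notation}

\emph{Constants}: We write $t=d^{-1/2}$ and take $d$ sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on $\ell$, $\delta$ and the constants in Assumption~\ref{ass}.

\emph{Kernels}: Let $\xi$ have the law of $X_{12}$, and put $\langle h,h'\rangle=\EE h(\xi)h'(\xi)$ and $\|h\|^2=\langle h,h\rangle$. The orthonormal Gegenbauer polynomials are $q_0=1$, $q_1(x)=x$, $q_2,\dots$. The space of degree-$k$ spherical harmonics has dimension $N_k\sim d^k/k!$. We identify $h$ with the integral operator on $L^2(\mathcal S^{d-1})$ with kernel $h(\sqrt d\,x\tran y)$. Its eigenvalue in degree $k$ is $\langle h,q_k\rangle/\sqrt{N_k}$ (see \cite[Appendix A]{LY}), and its operator norm is denoted by $\|h\|_\op$. Composition of operators is written $h*h'$, while $hh'$ is the pointwise product. By Cauchy--Schwarz, for $k\ge2$,
\begin{equation}\label{eq:sup}
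\|h_1*\dots*h_k\|_\infty\le\|h_1\|\,\|h_k\|\prod_{1<i<k}\|h_i\|_\op .
\end{equation}
Functions on $[-\sqrt d,\sqrt d]$ are extended by zero when needed.

\emph{Graphs and cumulants}: A set $\alpha$ of edges is identified with a graph with vertex set $V(\alpha)$. A 2-connected graph has at least three vertices. Joint cumulants are denoted by $\kappa$. The $\sigma$-field $\cF_R$ is generated by the $x_i$ and $U_{ij}$ with $i,j\in R$. By rotational invariance, if two edge sets have at most one common vertex, then their families $(X_e,U_e)$ are independent. Hence a cumulant of edge variables vanishes unless its edges form a single edge or a 2-connected graph.

\section{A Sharp Threshold for Recovery}\label{sec:results}

\subsection{The Threshold}

Let $p=\EE W(\xi)$, and standardize the matrix and the kernel:
\[
A_{ij}=\frac{G_{ij}-p}{\sqrt{p(1-p)}}\quad(i\ne j),\qquad f=\frac{W-p}{\sqrt{p(1-p)}},\qquad\mu_k=\langle f,q_k\rangle .
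\]

\begin{assumption}\label{ass}
For a fixed integer $\ell\ge3$:
\begin{enumerate}
\item[(a)] $p$, $1-p$, $|\mu_\ell|$ and $|\mu_{\ell+1}|$ are bounded away from zero;
\item[(b)] $\mu_k=O(d^{-(\ell-k)/2})$ for $1\le k<\ell$. In particular, these coefficients may vanish.
\end{enumerate}
\end{assumption}

No regularity of $W$ is required. Define
\begin{equation}\label{eq:nstar}
n_*=\frac{\sqrt{N_{\ell+1}}}{\mu_\ell^2\,|\mu_{\ell+1}|}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $n\ge(1+\delta)n_*$. There is a polynomial $\widehat X_{12}$ of degree at most $C\log d$ in the entries of $G$ such that $\EE(\widehat X_{12}-X_{12})^2\le d^{-c}$. Moreover, a randomized algorithm that knows the kernel and uses $n^{O(1)}$ arithmetic operations returns $\widehat x_1,\dots,\widehat x_n$ such that, with probability tending to one,
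\[
\min_{O\in\mathrm O(d)}\frac1n\sum_{i=1}^n\|\widehat x_i-Ox_i\|^2\le d^{-c}.
\]
\item[(b)] Let $n\le(1-\delta)n_*$. Every polynomial $P$ of degree at most $d^c$ satisfies
\[
\EE\big(P(G)-X_{12}\big)^2\ge1-d^{-c}.
\]
\end{enumerate}
\end{theorem}

Since $\EE X_{12}^2=1$, the low-degree mean squared error drops from $1$ to $0$ at $n_*$.

\begin{remark}
For a fixed $W$, each $\mu_k$ is within $O(1/d)$ of the corresponding Hermite coefficient. So the assumption holds with $\ell=3$ whenever the Hermite coefficients of degrees $1$ and $2$ vanish and those of degrees $3$ and $4$ do not. The transition is then at $n/d^2=(\sqrt{24}\,\mu_3^2|\mu_4|)^{-1}$. For a noiseless kernel of this kind, \cite[Theorem 2]{LY} gives the same semicircle law for $G/\sqrt n$ on both sides of the transition.
\end{remark}

\begin{remark}
For any $\ell$, an example is $W=\frac12+aP_d\mathbf 1_{[-1,1]}$. Here $a$ is a small constant, and $P_d$ is the polynomial of degree at most $\ell+1$ with $\langle P_d\mathbf 1_{[-1,1]},q_k\rangle=\mathbf 1\{k\ge\ell\}$ for $k\le\ell+1$. Lyapunov's convexity theorem gives a $\{0,1\}$-valued kernel with the same coefficients up to degree $\ell+1$.
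\end{remark}

\subsection{A Heuristic Explanation of the Threshold}

Consider the matrix $B_{ij}=n^{-1/2}A_{ij}\sum_kA_{ik}A_{kj}$, which counts signed triangles on each pair. Its entries have variance close to one. Their conditional mean given $x_i,x_j$ is about $\sqrt n\,(\gamma_0+g(X_{ij}))$, where
\begin{equation}\label{eq:g}
\gamma_0=\EE A_{12}A_{23}A_{13},\qquad g=f\cdot(f*f)-\gamma_0 .
\end{equation}
Convolution preserves Gegenbauer degrees, so matrix products alone cannot lower the starting degree $\ell$. Pointwise multiplication can. We have $f*f\approx\mu_\ell^2q_\ell/\sqrt{N_\ell}$, and $q_\ell q_{\ell+1}$ contains about $\sqrt{\ell+1}\,q_1$. Let $\gamma=\langle g,q_1\rangle/\sqrt d$ be the eigenvalue of $g$ on linear functions. Then $|\gamma|\approx1/n_*$.

After centering, $B/\sqrt n$ should therefore resemble a Wigner matrix with $d$ spikes of size $n/n_*$. Such spikes separate from the bulk when $n>n_*$, which gives an estimate $\widehat X_{ij}$ with constant correlation. The product $A_{ij}\widehat X_{ij}^{\ell-1}$ then has a linear coefficient of order one, because $\EE f(\xi)\xi^\ell\approx\sqrt{\ell!}\,\mu_\ell$. As $n\gg d$, one more averaging step should make the error vanish. The main difficulty is to show that no other combination of entries does better.

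\subsection{An Equivalence Principle for Low-Degree Polynomials}

Let $z_e$ be commuting variables with $z_e^2=0$. The \emph{Wick monomials} $\Psi_\alpha$ are defined by
\begin{equation}\label{eq:wick}
\sum_\alpha\Psi_\alpha\prod_{e\in\alpha}z_e=\frac{\prod_e(1+z_eA_e)}{\EE\prod_e(1+z_eA_e)} .
\end{equation}
Each $\Psi_\alpha$ is $\prod_{e\in\alpha}A_e$ plus terms of lower degree. So those with $|\alpha|\le D$ span the polynomials of degree at most $D$ in $G$. For independent entries they are orthonormal.

\begin{theorem}\label{thm:equiv}
Suppose that Assumption~\ref{ass} holds, $n\le(1-\delta)n_*$, and $D\le d^c$. Then
\begin{equation}\label{eq:gram}
\big\|(\EE\Psi_\alpha\Psi_\beta)_{|\alpha|,|\beta|\le D}-I\big\|_\op\le d^{-c}.
\end{equation}
Moreover, for every $\psi$ with $|\psi(x)|\le1+|x|$ and every polynomial $P$ of degree at most $D$,
\begin{equation}\label{eq:mmse}
\EE\big(P(G)-\psi(X_{12})\big)^2\ge\EE\Var\big(\psi(X_{12})\mid G_{12}\big)-d^{-c}.
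\end{equation}
\end{theorem}

For $\psi(x)=x$, the expected conditional variance is $1-\mu_1^2$. This gives Theorem~\ref{thm:main}(b).

\begin{remark}
Wick ordering cannot be omitted. Near $n_*$, the signed triangle count has mean of order $n^3d^{-\ell/2}\gg n^{3/2}$.
\end{remark}

\begin{remark}
The obstruction is computational. If $W$ is uniformly Lipschitz, least squares over a net of $\exp(O(nd\log n))$ configurations estimates the numbers $W(X_{ij})$ with mean squared error $O(d\log n/n)$. Compare this with \eqref{eq:mmse} for $\psi=W$.
\end{remark}

\section{Related Work}\label{sec:related}

\emph{Spectra of kernel matrices}: Cheng and Singer \cite{CS} found the limiting spectrum for $n\asymp d$. Lu and Yau \cite{LY} treated polynomial scalings, and Dubova, Lu, McKenna and Yau \cite{DLMY} extended this to data with independent coordinates. Speicher and Wendel \cite{SpW} derived an equivalence principle for orthogonally invariant matrices from the cycle structure of the cumulants of the entries. Our cumulant expansion is of the same kind. It must also keep track of the starting degree of the kernel, and hold for graphs of polynomial size.

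\emph{Latent space graphs}: Bubeck, Ding, Eldan and R\'acz \cite{BDER} introduced signed triangles for detecting geometry. Bangachev and Bresler \cite{BB} bounded general signed subgraph moments. Mao, Wu and Xu \cite{MWX} obtained detection and recovery thresholds for smooth kernels; see also \cite{HL,MW} for detection and \cite{FZ,MM} for recovery. We are not aware of an earlier determination of the computational recovery threshold, even of its exponent, when the low-degree coefficients vanish. The parameter $\ell$ is analogous to the generative exponent of single-index models \cite{DPLB}. That problem corresponds to knowing all points but one.

\emph{Low-degree lower bounds}: Schramm and Wein \cite{SW22} bounded the low-degree estimation error by cumulants, and Sohn and Wein \cite{SoW} obtained sharp thresholds in several planted models. Both arguments use the observation noise, which may be absent in \eqref{eq:model}. The idea of working with an almost orthonormal basis under the planted law is due to Carpentier, Giancola, Giraud and Verzelen \cite{CGGV}. We implement it with Wick monomials, and the key new estimate is Proposition~\ref{prop:comb}.

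\emph{Subgraph counting algorithms}: Triangle-weighted adjacency matrices are used in clustering \cite{BGL}. In block models with more than $\sqrt n$ communities, subgraph counts succeed below the Kesten--Stigum bound \cite{CMSW,CGV}. We follow Hopkins and Steurer \cite{HS} in using self-avoiding subgraphs of logarithmic size, evaluated by color coding \cite{AYZ}.

\section{Proof of the Lower Bound}\label{sec:lower}

\subsection{Outline of the Proof}

Both assertions of Theorem~\ref{thm:equiv} reduce to sums of cumulants over 2-connected graphs, in which an unconstrained vertex contributes a factor $\sqrt n\asymp t^{-(\ell+1)/2}$. We integrate out long chains of edges and triangles exactly, which produces the constant in $n_*$. We then show that each remaining edge gains a power of $d$.

We use three estimates, proved in Appendices~\ref{app:kernel}--\ref{app:comb}. Below, $Z$ is standard normal and $\He_k$ is the monic Hermite polynomial.

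\begin{lemma}\label{lem:kernel}
The functions $f$ and $g$ are bounded by $C$, and the following hold.
\begin{enumerate}
\item[(a)] $\|f\|_\op+\|g\|+|\gamma_0|\le Ct^\ell$.
\item[(b)] $|\gamma|n_*\to1$, and the eigenvalues of $g$ in degrees $k\ge2$ are $O(t^{\ell+2})$. Thus $\|g\|_\op=|\gamma|$.
\item[(c)] $|g^{*k}(x)-\sqrt d\,\gamma^kx|\le Cd|\gamma|^k(Ct)^{k-2}$ for $k\ge2$ and $|x|\le\sqrt d$.
\item[(d)] $f=\sum_{r=0}^\ell t^{(\ell-r)/2}f_r$, where $|f_r|\le C$ and $\EE f_r(Z)\He_k(Z)=0$ for $k<r$.
\end{enumerate}
\end{lemma}

A \emph{circuit} is a multigraph with even degrees whose underlying simple graph is 2-connected. Its number of edges, with multiplicity, is $|w|$. A \emph{cover} of a simple graph $H$ is a finite multiset $\cW$ of circuits whose union is $H$ and which is connected under the relation of sharing an edge. Let $m_e\ge1$ be the total multiplicity of $e$ in $\cW$. For $E\subset E(H)$, put
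\[
\Phi(\cW,E)=\sum_{w\in\cW}(|w|-2)+\frac12\sum_{e\in E}(\ell-m_e)_+ .
\]

\begin{proposition}\label{prop:cum}
Fix a small $\varepsilon>0$. Let $e_1,\dots,e_m$ be edges, not necessarily distinct, with $m\le d^\varepsilon$ and union $H$. Attach a function $h_i$ to $e_i$. Let $E_f$ be a set of edges that occur once in the list and carry the function $f$.
\begin{enumerate}
\item[(a)] If $H$ is 2-connected and the other functions satisfy $|h_i(x)|\le1+|x|$, then
\[
\big|\kappa\big(h_1(X_{e_1}),\dots,h_m(X_{e_m})\big)\big|\le d^{C\varepsilon m}\,t^{\min_{\cW}\Phi(\cW,E_f)},
\]
where the minimum is over covers of $H$ and $C$ does not depend on $\varepsilon$.
\item[(b)] If the other functions satisfy $|h_i|\le1$, then $|\EE\prod_ih_i(X_{e_i})|\le d^{-|E_f|/4}$.
\end{enumerate}
\end{proposition}

A \emph{thread} consists of distinct \emph{spine} vertices $u_0,\dots,u_s$ and $s$ \emph{links}. The $i$th link is either the edge $u_{i-1}u_i$, or a triangle formed by this edge and an additional vertex, its \emph{apex}. The apexes are distinct. The \emph{word} of the thread is its sequence of link types. A thread in $H$ is an \emph{$R$-thread} if its vertices other than $u_0,u_s$ lie outside $R$ and meet no other edge of $H$.

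\begin{proposition}\label{prop:comb}
Let $\cW$ be a cover of $H$. Let $R\subset V(H)$ with $|R|\ge2$, and let $F$ be a set of edges with both endpoints in $R$. Then
\[
\ex:=\Phi(\cW,E(H)\setminus F)-\frac{\ell+1}2\big(|V(H)|-|R|\big)\ge\frac12 .
\]
If no $R$-thread has more than $2\ell+2$ links, then $\ex\ge c\,|E(H)|$.
\end{proposition}

\subsection{Diagrams: Contraction of Long Threads}

The assertions of Theorem~\ref{thm:equiv} become stronger as $n$ increases. We may therefore take $n=\lfloor(1-\delta)n_*\rfloor$. Put $\beta_1=\delta/4$ and $\beta_2=1-\delta/2$. Give a word with $s_1$ edges and $s_2$ triangles the weight $\beta_1^{s_1}\beta_2^{s_2}$. Since $\beta_1+\beta_2<1$, the total weight of all words is finite.

A \emph{diagram} is a 2-connected graph $H$ with disjoint vertex sets $R$ and $S$, where $|R|\ge2$. The other vertices are \emph{private}. Each edge $e$ carries the variable $A_e$, except for some \emph{free} edges inside $R$. A free edge carries one of the lists $(A_e,A_e)$, $(\psi(X_e))$ or $(\psi(X_e),A_e)$. Let $\kappa(H)$ be the joint cumulant of all these variables, and define
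\[
\mathrm{wt}(H)=n^{\#\{\text{private vertices}\}/2+|S|/4}\,|\kappa(H)| .
\]

While there is an $(R\cup S)$-thread with more than $2\ell+2$ links, replace all its links except the first and the last by a single \emph{virtual} edge. This creates no triangle and no parallel edge, and it preserves 2-connectivity. Call the final graph $\widehat H$, and let $\widehat e$ be its number of edges. Each virtual edge stands for a thread of $H$ with at least $2\ell+1$ links and only private vertices. These threads have disjoint interiors.

\begin{lemma}\label{lem:diagram}
There is $c_0>0$ such that, for all small $\varepsilon$, every diagram with at most $d^\varepsilon/2$ edges satisfies
\[
\mathrm{wt}(H)\le d^{-c_0\widehat e}\prod_{\text{virtual edges}}\beta_1^{s_1}\beta_2^{s_2}.
\]
\end{lemma}

\begin{proof}
Consider one contracted thread, with $s=s_1+s_2$ links. We compute the conditional expectation of $\prod(1+z_eA_e)$ over its edges, given its two ends. An edge link contributes the kernel $1+zf$. A triangle link contributes
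\[
(1+zf)(1+z'z''f^{*2})=(1+zz'z''\gamma_0)\,(1+zf+z'z''f^{*2}+zz'z''g).
\]
Each link kernel is thus a deterministic factor times $1+J_i$, where $J_i$ has mean zero. The thread contributes a deterministic factor times $1+J$, with $J=J_1*\dots*J_s$. Deterministic factors do not affect cumulants that also involve other edges. Since $J^3=0$, we have $1+J=\exp(J-J^2/2)$. The cumulant is therefore the coefficient of $\prod z_e$ in
\[
\kappa(J,\text{rest})-\tfrac12\kappa(J^2,\text{rest})+\tfrac12\kappa(J,J,\text{rest}).
\]

The first term replaces the thread by $K_1*\dots*K_s$, where $K_i=f$ for an edge and $K_i=g$ for a triangle. Put $b_i=\beta_1/\sqrt n$ or $b_i=\beta_2/n$ accordingly. By Lemma~\ref{lem:kernel} and $\ell\ge3$, the eigenvalues of $K_i$ are bounded by $b_i$ in degree one and by $Ctb_i$ in higher degrees. Also $\|K_i\|\le Ct^{1-\ell}b_i$. Applying \eqref{eq:sup} to the higher degrees gives
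\[
|K_1*\dots*K_s(x)|\le\big(\sqrt d\,|x|+t^{-2\ell}(Ct)^s\big)\prod_ib_i\le(1+|x|)\sqrt d\prod_ib_i .
\]
The two quadratic terms occur only if all links are triangles. They are sums over at most $2^s$ splittings of the thread into two paths, of lengths $i$ and $j$ with $i+j=3s$. These paths contribute $f^{*i}$ and $f^{*j}$, and
\[
2^s\|f^{*i}\|_\infty\|f^{*j}\|_\infty\le2^s(Ct^\ell)^{3s-4}\le(\beta_2/n)^s .
\]

The thread has $s_1+2s_2-1$ interior vertices, each carrying a factor $\sqrt n$. Including these factors, we have replaced the thread by a linear combination of lists of one or two functions on the virtual edge. Each function is bounded by $1+|x|$. The absolute values of the coefficients sum to at most
\begin{equation}\label{eq:credit}
C\sqrt{d/n}\;\beta_1^{s_1}\beta_2^{s_2}\le Ct^{(\ell-1)/2}\beta_1^{s_1}\beta_2^{s_2}.
\end{equation}

Do this for every virtual edge. Next apply the law of total cumulance, conditioning on the positions. A single $A_e$ becomes $f(X_e)$. A pair $(A_e,A_e)$ becomes either two copies of $f(X_e)$ or the bounded function $\Var(A_e\mid X_e)$.

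Proposition~\ref{prop:cum}(a) now applies to $\widehat H$, with $m\le2\widehat e$ and with $E_f$ the edges that are neither free nor virtual. Adding a virtual edge to $E_f$ increases $\Phi$ by at most $(\ell-1)/2$, and \eqref{eq:credit} supplies this power of $t$. So the total power of $t$ is at least $\min_{\cW}\Phi(\cW,E(\widehat H)\setminus F)$, where $F$ is the set of free edges.

Apply the first part of Proposition~\ref{prop:comb} with $R$, apply the second part with $R\cup S$, and average. The power is at least
\[
\frac{\ell+1}2\Big(|V(\widehat H)|-|R|-\frac{|S|}2\Big)+c\,\widehat e .
\]
The first term cancels the remaining powers of $n$, up to $C^{\widehat e}$. The second absorbs $C^{\widehat e}d^{C\varepsilon\widehat e}$ when $\varepsilon$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

Take $D=\lfloor d^\varepsilon/4\rfloor$. Multiply two copies of \eqref{eq:wick} and write each expectation as the exponential of its cumulant series. This gives
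\begin{equation}\label{eq:diagram}
\EE\Psi_\alpha\Psi_\beta=\sum\prod_i\kappa\big((A_e)_{e\in\alpha_i},(A_e)_{e\in\beta_i}\big).
\end{equation}
The sum is over partitions of the disjoint union of $\alpha$ and $\beta$ into blocks $(\alpha_i,\beta_i)$ with both parts nonempty. A \emph{trivial} block $(\{e\},\{e\})$ contributes $1$, and partitions with only trivial blocks give the identity matrix. Any other block contributes zero unless $\alpha_i\cup\beta_i$ is 2-connected. In that case $|V(\alpha_i)\cap V(\beta_i)|\ge2$.

By Schur's test with weights $n^{-|V(\alpha)|/2}$, it suffices for \eqref{eq:gram} to bound, for each fixed $\alpha$,
\begin{equation}\label{eq:schur}
\sum_\beta\big|\EE\Psi_\alpha\Psi_\beta-\mathbf 1\{\alpha=\beta\}\big|\,n^{(|V(\alpha)|-|V(\beta)|)/2}.
\end{equation}
Expand by \eqref{eq:diagram}. The family of nontrivial blocks determines $\beta$ and the partition. Group these families into classes under relabeling of the vertices outside $V(\alpha)$. A class has at most $n^{|V(\beta)\setminus V(\alpha)|}$ members, so it contributes at most $n^{|V(\alpha)\triangle V(\beta)|/2}\prod|\kappa|$.

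Make each nontrivial block a diagram as follows. Its free edges are $\alpha_i\cap\beta_i$. Its set $R$ consists of its vertices in $V(\alpha)\cap V(\beta)$. Its set $S$ consists of its other vertices that also belong to another block. A vertex of $V(\alpha)\triangle V(\beta)$ lies in no trivial block. It is therefore private in one diagram, or belongs to $S$ in at least two. Hence the class contributes at most the product of the weights of its diagrams.

To count classes, name the vertices of $V(\beta)\setminus V(\alpha)$ that lie in several blocks by distinct elements of $\{1,\dots,2D\}$. Then record the following for each block:
\begin{enumerate}
\item[(i)] the graph $\widehat H$, the sets $R,S$, and for each edge whether it is virtual and whether it comes from $\alpha$, $\beta$ or both;
\item[(ii)] for each vertex of $\widehat H$, its identity in $V(\alpha)$ or its name, if it has one;
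\item[(iii)] the first link of each contracted thread that lies in $\alpha$;
\item[(iv)] the word of each contracted thread.
\end{enumerate}
A contracted thread has private vertices, so it lies entirely in $\alpha$ or entirely in $\beta$. In the first case its vertices meet no edge of $\alpha$ outside the block, and (iii) and (iv) determine it. In the second case (iv) determines it up to relabeling. Thus the records determine the class.

For a given $\widehat e$, there are at most $D^{C\widehat e}$ choices of (i)--(iii). By Lemma~\ref{lem:diagram}, the total weight of all records of one block is at most
\begin{equation}\label{eq:total}
\eta:=\sum_{\widehat e\ge3}\big(CD^Cd^{-c_0}\big)^{\widehat e}\le d^{-c_0},
\end{equation}
if $\varepsilon$ is small. So \eqref{eq:schur} is at most $\sum_{k\ge1}\eta^k$. This proves \eqref{eq:gram}.

For \eqref{eq:mmse}, let $Y=\psi(X_{12})$. By \eqref{eq:wick}, $\EE Y\Psi_\alpha=\kappa(Y,(A_e)_{e\in\alpha})$. Apart from $\alpha=\emptyset$ and $\alpha=\{12\}$, this vanishes unless $\alpha\cup\{12\}$ is 2-connected. It is then the cumulant of a diagram with $R=\{1,2\}$, $S=\emptyset$ and free edge $12$. The same count gives
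\[
\sum_{|\alpha|\le D,\ \alpha\ne\emptyset,\{12\}}(\EE Y\Psi_\alpha)^2\le\sum_{\text{classes}}\mathrm{wt}(H)^2\le\eta^2 .
\]
By \eqref{eq:gram}, the projection of $Y$ onto the polynomials of degree at most $D$ has squared norm at most $(\EE Y)^2+(\EE YA_{12})^2+O(d^{-c})$. The first two terms add up to $\EE(\EE[Y\mid G_{12}])^2$, and \eqref{eq:mmse} follows. \qed

\section{Recovery Above the Threshold}\label{sec:upper}

\subsection{The Estimator}

To estimate one inner product we may discard vertices, so we take $n=\lceil(1+\delta)n_*\rceil$. Then
\begin{equation}\label{eq:scales}
1+\delta/2\le n|\gamma|\le C,\qquad t^{2\ell}\asymp d\gamma^2,\qquad d/n\le C/d .
\end{equation}
Put $\rho=(1+\delta/4)^{-2}$, and let $s\asymp\log d$ be the least integer with $\rho^{s/2}\le1/n$. A \emph{chain} is a thread of $s$ triangles. Write $A_\triangle$ for the product of the three entries of a triangle, and attach to a chain the variable
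\[
\Upsilon=d^{-1/2}\gamma^{-s}\prod_\triangle(A_\triangle-\gamma_0).
\]

The \emph{template} has roots $1,2$ and a middle vertex $0$. For $i=1,2$, it contains the edge $i0$ and $\ell-1$ chains from $i$ to $0$. All chains have disjoint interiors. With $\theta=\EE f(\xi)\xi^\ell=\sqrt{\ell!}\,\mu_\ell+o(1)$, define
\[
\Theta=\sqrt d\,\theta^{-2}Q_1Q_2,\qquad Q_i=A_{i0}\prod_{\text{chains from }i}\Upsilon .
\]
Let $\widehat X_{12}$ be the average of $\Theta$ over all injective placements of the non-root vertices in $\{3,\dots,n\}$. It is a polynomial of degree $O(\log d)$.

By Lemma~\ref{lem:kernel}(c), $\EE[Q_i\mid x_i,x_0]=\Gamma(X_{i0})$ with $\|\Gamma-fx^{\ell-1}\|=O(d^{-10})$. By Assumption~\ref{ass}(b), the mean of $\Gamma$ is $O(t)$. Its linear coefficient is $\theta+O(d^{-10})$, and $\|\Gamma\|\le C$. Since $\EE[\Theta\mid\cF_{\{1,2\}}]=\sqrt d\,\theta^{-2}\Gamma^{*2}(X_{12})$, we get
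\begin{equation}\label{eq:mean}
\EE\big(\EE[\Theta\mid\cF_{\{1,2\}}]-X_{12}\big)^2\le C/d .
\end{equation}
It remains to bound the contribution of overlapping placements to the second moment.

\subsection{Conditional Second Moments}

Let $R$ be a set of interior vertices of a chain with ends $u,u'$, and put $\bar R=R\cup\{u,u'\}$. A triangle is \emph{full} if it has three vertices in $\bar R$, and \emph{broken} if it has one or two. We call $R$ \emph{regular} if it consists of the vertices of an initial run and a final run of full triangles, possibly empty, with total length at most $s/2$. Define
\[
V_R(X_{uu'})=n^{-|R|}\,\EE\big[\EE[\Upsilon\mid\cF_{\bar R}]^2\bigm|x_u,x_{u'}\big].
\]

\begin{lemma}\label{lem:chain}
If there are $b$ broken triangles, then $V_R(x)\le\min\{C(1+x^2),\,d^{C-b/5}\}$. If $R$ is not regular, then $\EE V_R(\xi)\le C/d$.
\end{lemma}

\begin{proof}
Cut the chain at the spine vertices in $R$. Consider a segment with $k$ triangles, of which $a$ have their apex in $R$. Let $T$ be the product of its centered triangles, and define the nonnegative kernel
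\[
\nu=n^{-a-1}\gamma^{-2k}\,\EE\big[\EE[T\mid\cF_{\bar R}]^2\bigm|\text{positions of the ends of the segment}\big].
\]
Then $V_R$ is $n/d$ times the convolution of the kernels of the segments. There are three cases.

\emph{A full triangle.} We have $A_e^2=1+\vartheta A_e$ with $\vartheta$ bounded, so $\EE A_\triangle^2=1+\vartheta^3\gamma_0$. Hence $\EE\nu(\xi)\le\rho$ and $\nu\le C$.

\emph{A segment with $a=0$.} For $k\ge2$ we have $\nu=n^{-1}\gamma^{-2k}(g^{*k})^2$. For $k=1$ the conditional expectation of $T$ is $A_ef^{*2}(X_e)-\gamma_0$, whose second moment is $O(t^{2\ell})$. In both cases $\EE\nu(\xi)\le Cd/n$ and $\nu\le d^C$. If $k\ge3$, Lemma~\ref{lem:kernel}(c) gives $\nu(x)\le C(1+x^2)d/n$.

\emph{A segment with $a\ge1$ and $k\ge2$.} A link whose apex is outside $R$ acts as $g$. A link whose apex is in $R$ acts as the operator $f$ between two bounded multiplication operators, minus the constant kernel $\gamma_0$. Its operator norm is at most $Ct^\ell$.

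For fixed ends, an end link is a vector $y\in L^2(\mathcal S^{d-1})$. If its apex is outside $R$, then $\|y\|\le Ct^\ell$. Otherwise $\|y\|\le C$, and averaging over the apex gives $\EE\langle y,\phi\rangle^2\le Ct^{2\ell}\|\phi\|^2$ for every fixed $\phi$, because $\|f\|_\op\le Ct^\ell$. So the two end links contribute at most $Ct^{2\ell}$ to the second moment if both apexes are in $R$, and at most $Ct^{4\ell}$ otherwise. Bounding the other links in operator norm and using \eqref{eq:scales}, we obtain
\[
\nu\le C\frac dn\Big(\frac Cd\Big)^{(a-2)_+}.
\]
If $a<k$, we may instead bound one factor $g$ in Hilbert--Schmidt norm and all the other links in operator norm. This gives $\EE\nu(\xi)\le C(d/n)(C/d)^a$.

We now combine the segments. Means multiply under convolution. Convolving $1+x^2$ with a nonnegative kernel of mean $M$ gives at most $3M(1+x^2)$, because its eigenvalue on $x^2-1$ is at most $M$ in absolute value. We may thus use a pointwise bound for one segment and mean bounds for the rest.

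A non-full segment has at most $a+2$ broken triangles, which gives $V_R\le d^{C}(C/d)^{b/4}$. Also $V_R\le C(1+x^2)$ if some segment is full, has $a\ge1$, or has $k\ge3$. Here we use $n\rho^{s/2}\le1$ when all segments are full. If no segment is of these types, then $b=s$ and the previous bound suffices.

Finally, suppose that $R$ is not regular. Then there are at least two non-full segments, or more than $s/2$ full triangles, or a single non-full segment with $k\ge s/2$ and $a\ge1$. In each case the mean bounds give $\EE V_R(\xi)\le C/d$.
\end{proof}

\begin{lemma}\label{lem:template}
Let $R$ be a nonempty set of non-root vertices of the template, and let $b$ be the total number of broken triangles in its chains. Then
\[
n^{-|R|}\,\EE\big(\EE[\Theta\mid\cF_{R\cup\{1,2\}}]\big)^2\le d^{-c(1+b)}.
\]
\end{lemma}

\begin{proof}
Let $R_i$ be the part of $R$ in the interiors of the chains from $i$, and put
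\[
\sigma_i=n^{-|R_i|}\,\EE\big(\EE[Q_i\mid\cF_{R_i\cup\{0,i\}}]\big)^2 .
\]
The chains are independent given their ends. So $\sigma_i$ is at most $C$ times the mean of the product of their functions $V$. Lemma~\ref{lem:chain} gives $\sigma_i\le C$ and $\sigma_1\sigma_2\le d^{C-b/5}$. Splitting at $|\xi|=\log d$, it also gives $\sigma_i\le d^{-3/4}$ if some chain from $i$ is not regular.

By Jensen's inequality and the independence of the two halves, the quantity in the lemma is at most $Cd\sigma_1\sigma_2$. If $0\in R$, it is at most $C(d/n)\sigma_1\sigma_2$. It therefore suffices to prove the bound $Cd^{-1/2}$ when $0\notin R$.

Regard $\widetilde Q_i=\EE[Q_i\mid\cF_{R_i\cup\{i\}},x_0]$ as a random function of $x_0$. Let $\sigma_{i,k}$ be $n^{-|R_i|}$ times the expected squared norm of its degree-$k$ component, so that $\sum_k\sigma_{i,k}\le\sigma_i$. The two random functions are independent and have rotation-invariant laws. The quantity in the lemma thus equals
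\[
d\,\theta^{-4}\sum_{k\ge0}\frac{\sigma_{1,k}\,\sigma_{2,k}}{N_k}.
\]
So it is enough to show that
\begin{equation}\label{eq:low}
\sigma_{i,0}\le d^{-3/4}\ \text{ always},\qquad\sigma_{i,1}\le d^{-3/4}\ \text{ if }R_i\ne\emptyset .
\end{equation}
We may assume that all chains from $i$ are regular.

Suppose first that some chain has a nonempty final run. Let its last triangle be $uv0$, with apex $v$. Then
\[
\widetilde Q_i=\phi(x_0)\big(f(X_{0u})f(X_{0v})A_{uv}-\gamma_0\big),
\]
where $\phi$ does not depend on $x_v$. We have $n^{-|R_i|}\EE\phi^2\le C$ by the proof of Lemma~\ref{lem:chain}, with the kernel of the last segment replaced by the constant $(n\gamma)^{-2}$. Averaging over $x_v$ shows that, for each spherical harmonic $Y$,
\[
\EE\Big(\int\widetilde Q_iY\Big)^2\le Ct^{2\ell}\,\EE\int\phi^2Y^2 .
\]
An orthonormal basis in degree $k$ satisfies $\sum Y^2=N_k$. Hence $\sigma_{i,k}\le CN_kt^{2\ell}$, which implies \eqref{eq:low}.

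Now suppose that there are only initial runs, and that $q\ge0$ of them are nonempty, ending at $u_1,\dots,u_q$. These runs do not involve $x_0$. Given their ends, their normalized second moments are at most $C$. By Lemma~\ref{lem:kernel}(c), the rest of $\widetilde Q_i$ is, up to $O(d^{-10})$,
\[
h(X_{i0})X_{u_10}\cdots X_{u_q0},\qquad h=fx^{\ell-1-q}.
\]
Averaging over the $x_{u_j}$ shows that $\sigma_{i,k}\le C\langle h,M_k*h\rangle+O(d^{-10})$ for $k=0,1$, where $M_k$ has kernel $d^k(x\tran y)^{q+k}$. The eigenvalue of $M_k$ in degree $j$ vanishes for $j>q+k$. Otherwise it is at most $\|M_k\|/\sqrt{N_j}\le Cd^{(k-q-j)/2}$. Moreover, $\langle h,q_j\rangle=O(t)$ for $j\le q$ by Assumption~\ref{ass}(b). Thus $\sigma_{i,0}\le C/d$, and $\sigma_{i,1}\le C/d$ if $q\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $\Theta,\Theta'$ come from two independent uniform placements. Their \emph{pattern} is the bijection between the sets $R,R'$ of non-root template vertices that receive common labels. A given pattern has probability at most $2n^{-|R|}$. Let $b$ be the number of broken triangles in the two copies together. Call an edge \emph{unmatched} if it belongs to exactly one copy but both its endpoints are common, and let $m$ be the number of such edges.

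The two variables are independent given the $\sigma$-field of the common vertices. So for $R\ne\emptyset$, Cauchy--Schwarz and Lemma~\ref{lem:template} give
\begin{equation}\label{eq:first}
n^{-|R|}|\EE\Theta\Theta'|\le d^{-c(1+b)}.
\end{equation}
We also claim that
\begin{equation}\label{eq:second}
n^{-|R|}|\EE\Theta\Theta'|\le d^{C(1+b)-m/4}.
\end{equation}
The triangles that are neither full nor broken form at most $b$ runs. Integrate out the interior of each run. A run of length $k$ leaves $g^{*k}$, which is bounded by $d^C|\gamma|^k$, on a pair of vertices that are not common. The two copies have at most $|R|+C$ full triangles in total. So the remaining normalizing factors are at most $n^{|R|}d^{C(1+b)}$.

Now expand the remaining $O(\log d)$ factors $A_\triangle-\gamma_0$, and average over the $U_e$. The number of terms and the constant bounds on the entries cost $d^C$. Each surviving unmatched edge carries $f$, and gains $d^{-1/4}$ by Proposition~\ref{prop:cum}(b). Choosing $\gamma_0$ removes at most three unmatched edges and gains $|\gamma_0|\le d^{-3/4}$. This proves \eqref{eq:second}.

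There are at most $(\log d)^{C(1+b+m)}$ patterns with given $b$ and $m$. Indeed, $R$ and $R'$ are determined by their intersections with the broken triangles and $O(1)$ further bits. In the first copy, set aside the triangles that are broken, contain an unmatched edge, or contain the middle vertex of either copy. The other full triangles form $O(1+b+m)$ runs. Each of these is mapped onto a run of consecutive triangles, so its image is determined by the images of the vertices of its first and last triangles.

The minimum of the bounds \eqref{eq:first} and \eqref{eq:second} is at most $d^{-c(1+b+m)}$. Summing, the nonempty patterns contribute at most $d^{-c}$ to $\EE\widehat X_{12}^2$, even in absolute value. Together with \eqref{eq:mean}, this gives $\EE(\widehat X_{12}-X_{12})^2\le d^{-c}$.

We evaluate the estimator by color coding \cite{AYZ}. Let $v=O(\log d)$ be the number of non-root vertices, and color $\{3,\dots,n\}$ uniformly with $v$ colors. A placement has distinct colors with probability $\pi=v!/v^v\ge e^{-v}$. Keeping only those placements and dividing by $\pi$ gives an unbiased estimate of $\widehat X_{12}$. Its second moment is at most $C\pi^{-2}$, since our bounds hold in absolute value.

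The template is built from edges and triangles by series and parallel composition. So this estimate can be computed by dynamic programming over pairs of terminals and sets of colors, in $4^vn^{O(1)}$ operations. Averaging over $\lceil d\pi^{-2}\rceil$ colorings adds only $O(1/d)$ to the mean squared error.

Finally, return to the original $n$ and estimate all pairs. Let $\mathbf X\in\R^{n\times d}$ have rows $x_i\tran$. We obtain a symmetric $M$ with $\EE\|M-\mathbf X\mathbf X\tran\|_{\mathsf F}^2\le n^2d^{-1-c}$. Let $\widehat{\mathbf X}\widehat{\mathbf X}\tran$ be its best positive semidefinite approximation of rank at most $d$. This at most doubles the error. By \cite[Lemma 5.4]{Tu}, any two $n\times d$ matrices satisfy
\[
\min_{O\in\mathrm O(d)}\|\widehat{\mathbf X}-\mathbf XO\|_{\mathsf F}^2\le\frac{\|\widehat{\mathbf X}\widehat{\mathbf X}\tran-\mathbf X\mathbf X\tran\|_{\mathsf F}^2}{2(\sqrt2-1)\,\sigma_{\min}^2(\mathbf X)} .
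\]
Since $n\gg d$, we have $\sigma_{\min}^2(\mathbf X)\ge n/(2d)$ with probability tending to one. Markov's inequality completes the proof. \qed

\section{Summary and Discussions}\label{sec:summary}

The part of a kernel matrix that the spectral equivalence principle replaces by GOE noise can be decoded well before it affects the limiting spectrum. Under Assumption~\ref{ass}, the low-degree transition occurs exactly at \eqref{eq:nstar}, and the error falls there from its trivial value to zero. The constant comes from chains of triangles. All other long subgraphs are suppressed by powers of $d$.

Two cases are not covered. For $\ell=2$, the term $(\ell-2)r$ in \eqref{eq:excess} vanishes, so further graphs may be critical and may change the constant. If $\mu_{\ell+1}=0$, as for even or odd $f$, the leading linear component of $g$ disappears. Its quadratic component suggests that $n\gg d^{\ell/2+1}$ suffices, but we have not determined the threshold. It would also be interesting to support the low-degree bound by an average-case reduction.

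\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

The function $f$ is bounded by Assumption~\ref{ass}(a), and then so is $g$ by \eqref{eq:sup}. We have $\mu_0=0$ and $\|f\|\le1$, and $N_k$ increases with $k$. So Assumption~\ref{ass}(b) gives $\|f\|_\op\le Ct^\ell$ and
\[
\Big\|f^{*2}-\frac{\mu_\ell^2}{\sqrt{N_\ell}}\,q_\ell\Big\|^2=\sum_{k\ne\ell}\frac{\mu_k^4}{N_k}\le Ct^{2\ell+2}.
\]
This proves (a). The three-term recurrence is $xq_k=a_kq_{k+1}+a_{k-1}q_{k-1}$, with $a_k=\sqrt{k+1}+O(1/d)$. It gives
\[
\gamma=\frac{\mu_\ell^2(a_\ell\mu_{\ell+1}+a_{\ell-1}\mu_{\ell-1})}{\sqrt{dN_\ell}}+O(t^{\ell+2})=(1+o(1))\frac{\mu_\ell^2\mu_{\ell+1}}{\sqrt{N_{\ell+1}}}.
\]
The higher eigenvalues of $g$ are at most $\|g\|/\sqrt{N_2}$, which proves (b). Part (c) is \eqref{eq:sup} applied to $g$ minus its linear component.

For (d), the density of $\xi$ is proportional to $(1-x^2/d)^{(d-3)/2}$. On $|x|\le\log d$, the ratio of the Gaussian density to it is therefore a bounded constant times $\sum_{j\le\ell}t^{2j}P_j(x)+O(t^\ell)$, where the $P_j$ are fixed polynomials of degree at most $4j$. The region $|x|>\log d$ is negligible under both laws. By Assumption~\ref{ass}(b), the inner product of $f$ with a fixed polynomial of degree $k$ is $O(t^{(\ell-k)_+})$. Hence, for $r<\ell$,
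\[
|\EE f(Z)\He_r(Z)|\le C\sum_{j\le\ell}t^{2j+(\ell-r-4j)_+}+Ct^\ell\le Ct^{(\ell-r)/2}.
\]
Fix bounded functions $\chi_r$ with $\EE\chi_r(Z)\He_k(Z)=\mathbf 1\{k=r\}$ for $k,r<\ell$. For $r<\ell$, put $f_r=t^{-(\ell-r)/2}\EE[f(Z)\He_r(Z)]\chi_r$, and let $f_\ell$ be the remainder. \qed

\section{Proof of Proposition~\ref{prop:cum}}\label{app:cum}

We approximate the moments by analytic functions of $t$, find their order of vanishing at zero, and apply the Schwarz lemma.

\emph{An analytic approximation}: Let $v\le2d^\varepsilon$ be the number of vertices, and let $X$ be the $v\times v$ matrix $(X_{ij})$ with zero diagonal. The Gram matrix $I+tX$ has density proportional to $\det(I+tX)^{(d-v-1)/2}$ on the positive definite correlation matrices \cite[Section 5.1]{Mu}. Let $Z$ be the symmetric matrix with zero diagonal and independent standard normal entries above it. Relative to the law of $Z$, the density of $X$ is proportional to $e^{\Lambda(t,X)}$ wherever $t\|X\|_{\mathsf F}<1$. Here
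\[
\Lambda(\tau,X)=\sum_{L\ge3}\frac{(-1)^{L+1}}{2L}\tau^{L-2}\tr X^L-\frac{v+1}2\sum_{L\ge2}\frac{(-1)^{L+1}}L\tau^L\tr X^L .
\]
Put $y=v(1+\max_e|X_e|)$. Then $|\Lambda|\le1$ for complex $|\tau|\le cy^{-3}$. By Cauchy's estimate, $e^\Lambda=1+\sum_{j\ge1}\tau^ju_j(X)$ with polynomials $u_j$ satisfying $|u_j|\le(Cy^3)^j$.

Let $M=\lceil d^{2\varepsilon}\rceil$. For some $K=d^{C\varepsilon}$, we have $(\EE u_j(Z)^2)^{1/2}\le(K/4)^j$ for $j\le M$. We also have $|u_j|\le(K/4)^j$ for all $j$ on the box $\max_e|X_e|\le M$. Define
\[
\varrho_\tau=1+\sum_{j=1}^M\tau^ju_j,\qquad[h]_\tau=\frac{\EE h(Z)\varrho_\tau(Z)}{\EE\varrho_\tau(Z)} .
\]
On $|\tau|\le1/K$ we have $\|\varrho_\tau(Z)-1\|_{L^2}\le1/3$. So $[h]_\tau$ is analytic there, and
\begin{equation}\label{eq:disk}
|[h]_\tau|\le2(\EE h(Z)^2)^{1/2}.
\end{equation}

On the box, $|e^{\Lambda(t,\cdot)}-\varrho_t|\le(Kt)^M$. The complement of the box has probability at most $v^2e^{-M^2/2}$ under both laws. A product $h$ of at most $m$ factors, each bounded by $C(1+|X_e|)$, has $L^4$ norm at most $(Cm)^m$ under both laws. Apply H\"older's inequality off the box, and use $h=1$ to identify the normalizing constant. For small $\varepsilon$ this gives
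\begin{equation}\label{eq:approx}
|\EE h(X)-[h]_t|\le t^{M/2}.
\end{equation}
Since $M\gg m$, this error remains negligible in all moments and cumulants considered below.

\emph{The formal expansion}: Up to order $M$, the Taylor series of $[h]_\tau$ agrees with the formal series $\mathcal Eh=\EE[h(Z)e^{\Lambda(\tau,Z)}]/\EE e^{\Lambda(\tau,Z)}$. For a multigraph $w$, let $k_w(\tau)$ be the joint cumulant under $\mathcal E$ of the coordinates on its edges.

A monomial of degree $L$ in $\Lambda$ has coefficient $O(\tau^{L-2})$. A connected Gaussian pairing of $|w|$ external legs with monomials of degrees $L_i$ satisfies $\sum(L_i-2)\ge|w|-2$. So Wick's theorem gives $k_w=O(\tau^{|w|-2})$.

For fixed $v$ and $w$, \eqref{eq:disk} and \eqref{eq:approx} show that $k_w$ is the asymptotic expansion of the true cumulant as $d\to\infty$. The symmetries $x_i\mapsto-x_i$ and independence across cut vertices therefore force $k_w=0$, unless $w$ is a circuit or an even number of copies of one edge. For two copies, $k_w=1$.

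Writing the moment generating function as the exponential of the cumulant series, we obtain
\begin{equation}\label{eq:edgeworth}
\mathcal E\prod_eH_e(X_e)=\sum_{\cW}\frac1{\cW!}\prod_{w\in\cW}\frac{k_w}{w!}\prod_e\EE\big[H_e(Z_e)\He_{m_e}(Z_e)\big].
\end{equation}
The sum is over multisets $\cW$ of such multigraphs with $|w|\ge3$, and $\cW!$ and $w!$ are the products of the factorials of the multiplicities. The identity holds first for polynomials. It then holds for all $H_e$ of polynomial growth, because in each order of $\tau$ both sides are Gaussian integrals against a polynomial. A pair with $H_e=1$ must have $m_e=0$, so only multigraphs in $H$ occur.

\emph{Part (a)}: Expand each $f$ on $E_f$ by Lemma~\ref{lem:kernel}(d). Fix one of the at most $(\ell+1)^m$ terms, with the function $f_{r_e}$ on $e$. Treat the $k_w$ in \eqref{eq:edgeworth} as indeterminates, and consider the coefficient of $\prod_{w\in\cW}k_w$ in the formal cumulant.

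This coefficient vanishes if $m_e<r_e$ for some $e\in E_f$. It also vanishes if $E(H)$ splits into two nonempty classes with each $w\in\cW$ inside one class. Indeed, we may then set all other $k_w$ to zero, and \eqref{eq:edgeworth} factorizes over the classes.

In the remaining case, deleting the single-edge members of $\cW$ leaves a cover. Each deleted member has $|w|-2\ge|w|/2$. Therefore
\[
\sum_{w\in\cW}(|w|-2)+\frac12\sum_{e\in E_f}(\ell-r_e)\ge\Phi_*:=\min_{\text{covers}}\Phi(\,\cdot\,,E_f).
\]
Doubling every edge of $H$ gives a cover, so $\Phi_*\le(\ell+2)m\ll M$. Hence the cumulant under $[\,\cdot\,]_\tau$ vanishes at zero to order at least $\Phi_*-\frac12\sum(\ell-r_e)$. By \eqref{eq:disk} and the moment--cumulant formula, it is at most $m^{Cm}$ on $|\tau|\le1/K$. The Schwarz lemma bounds the term, including its prefactor, by $m^{Cm}(Kt)^{\Phi_*}$. This proves (a).

\emph{Part (b)}: Use the same decomposition. Since $|w|-2\ge|w|/3$, the moment \eqref{eq:edgeworth} vanishes to order at least $\sum r_e/3$. It is at most $2C^{|E_f|}$ on the disk. For $E_f\ne\emptyset$, the sum of all terms is thus at most $(CKt)^{\ell|E_f|/3}$. Together with \eqref{eq:approx}, this proves (b). The case $E_f=\emptyset$ is trivial. \qed

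\section{Proof of Proposition~\ref{prop:comb}}\label{app:comb}

Call the edges of $F$ \emph{free} and the others \emph{plain}. Write $v=|V(H)|$ and $\Phi=\Phi(\cW,E(H)\setminus F)$.

Suppose first that $\cW$ consists of $k$ copies of one triangle. If $|R|=3$, then $\ex\ge1$. If $|R|=2$, at least two edges are plain, so $\Phi\ge k+(\ell-k)_+\ge\ell$ and again $\ex\ge1$. We exclude this case from now on. Every triangle in $\cW$ then shares an edge with a circuit that is not a copy of it.

\subsection{Rerouting}

Among the plain edges that lie in two different circuits, choose an inclusion-minimal set $Z$ that meets every triangle of $\cW$ with three plain edges. By minimality, each $z\in Z$ lies in such a triangle $T_z$ with $T_z\cap Z=\{z\}$. Let $\pi_z$ be the path formed by its other two edges.

Discard all copies of the triangles $T_z$. In each surviving circuit, follow an Euler tour and replace every traversal of an edge $z\in Z$ by $\pi_z$. This produces a multiset of closed walks in $H'=H\setminus Z$.

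Each $z$ lies in a surviving circuit, since it lies in a circuit other than $T_z$ and in no $T_{z'}$ with $z'\ne z$. The walk of that circuit contains $\pi_z$. It therefore covers the edges that $T_z$ covered in $H'$, and it takes over the role of $T_z$ in connecting the circuits. So the walks cover $H'$ and are connected under sharing an edge.

Define the length $L(w)$ of a walk by counting plain traversals once and free traversals twice. Then $L(w)\ge4$. A walk of length $4$ is a simple cycle: either a plain 4-cycle or a triangle with one free edge. This is because a circuit with at most four edges is a triangle or a 4-cycle, and the $T_z$ were discarded.

For each plain edge of $H'$, write $(\ell-m_e)_+=\ell-m_e+(m_e-\ell)_+$, and distribute the term $-m_e$ among the circuits. A discarded triangle then contributes $0$ to $2\Phi$, and a surviving circuit contributes $L(w)-4$. If $H'$ has $p'$ plain edges, we obtain
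\begin{equation}\label{eq:identity}
2\Phi=\ell p'+\sum_w(L(w)-4)+\Delta,\qquad\Delta=\sum_{z\in Z}(\ell-m_z)_++\sum_{\text{plain }e\in H'}(m_e-\ell)_+ .
\end{equation}

\subsection{Positivity of the Excess}

Let $H''$ be the connected multigraph, possibly with loops, obtained from $H'$ by contracting all free edges. Let $r$ be its cycle rank, and let $j+1$ be the number of components of the graph $(R,F)$. Then $p'=v-|R|+j+r$.

Order the walks so that each one after the first shares an edge with an earlier one. If $F\ne\emptyset$, start with a walk that contains a free edge. Let $a_w$ be the number of plain edges that are \emph{new}, that is, first used by $w$. Put $b_w=L(w)-a_w$. Let $r_w$ be the increase caused by $w$ in the cycle rank of the image in $H''$ of the union of the walks. Then $\sum a_w=p'$ and $\sum r_w=r$. With $s_w=b_w-4+3r_w$, identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:excess}
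2\ex=(\ell+1)j+(\ell-2)r+\sum_ws_w+\Delta .
\end{equation}

We use one observation repeatedly. If $r_w=0$, every new edge is a bridge of the current image, so $w$ traverses it an even number of times. The remaining traversals of $w$ then form a multigraph in $H$ with even degrees. In particular, if there are any, there are at least two.

Let $w$ be a walk other than the first. It uses an earlier edge, so $b_w\ge1$. Hence $s_w\ge0$ if $r_w\ge1$. If $r_w=0$, there are three cases.
\begin{itemize}
\item If $a_w=0$, then $b_w=L(w)\ge4$.
\item If $a_w=1$, the walk repeats an edge, so $L(w)\ge5$ and $b_w\ge4$.
\item If $a_w\ge2$, the observation gives $b_w\ge a_w+2\ge4$.
\end{itemize}
Thus $s_w\ge0$ for all walks but the first.

Now let $w$ be the first walk. Suppose that it contains a free edge. If $r_w\ge1$, then $b_w\ge2$. If $r_w=0$, then $b_w\ge a_w+4$, and $b_w\ge6$ when $a_w=0$. In all these cases $s_w\ge1$.

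Suppose instead that $F=\emptyset$, so that $j\ge1$. If $r_w\ge1$, then $s_w\ge-1$. If $r_w=0$, every edge is traversed an even number of times. Then $L(w)\ge6$ and $b_w\ge3$, so again $s_w\ge-1$.

In both situations \eqref{eq:excess} gives $\ex\ge1/2$. Since $\ell\ge3$, it also shows that
\begin{equation}\label{eq:small}
1+j+r+\Delta+\sum_w|s_w|=O(\ex).
\end{equation}

\subsection{Graphs with Small Excess}

We show that, apart from $O(\ex)$ edges, the plain edges of $H'$ lie in $O(\ex)$ threads.

Call a walk \emph{tight} if it is not the first and has $r_w=s_w=0$, so that $b_w=4$. By \eqref{eq:small}, the sum of $b_w$ over the other walks is $O(\ex)$. By the observation above, a tight walk has one of three forms:
\begin{itemize}
\item[(0)] $a_w=0$, and the walk is a plain 4-cycle or a triangle with one free edge;
\item[(1)] $a_w=1$, and the walk is a plain triangle with a new pendant edge traversed twice;
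\item[(2)] $a_w=2$, and the walk traverses twice each edge of a plain tree with three edges.
\end{itemize}

Call a plain edge \emph{short} if it lies on a cycle of $H''$ with at most four edges. There are at most $4r$ short edges. Indeed, if we select such cycles one at a time, each containing an edge not yet covered, they are linearly independent. All plain edges of a walk of form (0) or (1), except a new one, are short.

Let $E_0$ consist of the short edges and the plain edges that have a traversal, other than their first, in a non-tight walk. Then $|E_0|=O(\ex)$. Put $Z_0=\{z:\pi_z\cap E_0\ne\emptyset\}$. Each $T_z$ contributes to $m_e$ for $e\in\pi_z$, so
\[
|Z_0|\le\sum_{e\in E_0}m_e\le\ell|E_0|+\Delta=O(\ex).
\]

\emph{Walks of form (1).} The original circuit is 2-connected, so it contains some $z$ whose path $\pi_z$ uses the pendant edge. The other edge of $\pi_z$ is short, so $z\in Z_0$. No earlier surviving circuit contains $z$, because the pendant edge is new. Hence there are at most $|Z_0|$ such walks.

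\emph{Walks of form (2).} The original circuit contains two distinct edges $z,z'\in Z$. Otherwise its underlying graph would be a 2-connected subgraph of a tree plus one edge $z$. It would then be $T_z$, and the walk would use only two edges. The paths $\pi_z,\pi_{z'}$ share an edge $e$, and each contains a new edge. So this is the first surviving circuit that contains $z$ or $z'$. It contains each exactly once, because $e$ is traversed only twice.

At most $|Z_0|$ of these walks have $z\in Z_0$ or $z'\in Z_0$. Consider one of the others. A later surviving circuit containing $z$ would give a walk with the two old edges of $\pi_z$. That walk could not have form (2), so these edges would belong to $E_0$, which is excluded. The same holds for $z'$. Therefore $T_z$ and $T_{z'}$ have multiplicities $m_z-1$ and $m_{z'}-1$.

If $m_z<\ell$ or $m_{z'}<\ell$, the walk accounts for at least $1$ in the first sum in $\Delta$. Otherwise $T_z$ and $T_{z'}$ contribute at least $2\ell-2\ge\ell+1$ to $m_e$. Different walks use disjoint pairs $\{z,z'\}$. So if $k$ walks of the latter kind use the same $e$, then $m_e-\ell\ge k$. In total there are at most $|Z_0|+\Delta$ walks of form (2).

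\emph{The remaining edges.} It follows that only $O(\ex)$ plain edges are traversed more than once by all the walks together. Also $|R|=O(\ex)$. Indeed, a free edge lies in a non-tight walk or has both endpoints on short edges, and at most $j+1$ vertices of $R$ meet no free edge.

The edge at a leaf of $H''$ is traversed at least twice, so $H''$ has $O(\ex)$ leaves. Since $\sum(\deg-2)=2r-2$ in $H''$, the degrees that exceed $2$ sum to $O(\ex)$.

Call a plain edge of $H'$ \emph{good} if it is traversed once and both its endpoints lie outside $R$ and have degree $2$ in $H'$. We have shown that all but $O(\ex)$ plain edges are good. Since $H'$ is connected and contains $R$, the good edges form $O(\ex)$ disjoint paths.

Consider one such path $u_0,\dots,u_k$. A good edge belongs to at most one $\pi_z$, because every $\pi_z$ is traversed by some walk. For $2\le i\le k-2$, an edge $z\in Z$ at $u_i$ must join it to $u_{i\pm2}$. After deleting at most three edges at each end, the path together with these chords is therefore an $R$-thread of $H$. It has at least $(k-6)/2$ links.

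If no $R$-thread has more than $2\ell+2$ links, then $k=O(1)$. Hence $p'=O(\ex)$ and $v\le p'+|R|=O(\ex)$. Finally, $|w|-2\ge|w|/3$ for every circuit, so
\[
|E(H)|\le3\Phi\le3\ex+\tfrac32(\ell+1)v=O(\ex).
\]
This completes the proof. \qed

\end{document}
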